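\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\phin}{\varphi^{\mathrm{in}}}
\newcommand{\phout}{\varphi^{\mathrm{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf Limits of Secret Protection in Workflow Nets with Few Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secret protection problem (SPP) is \textsc{ExpSpace}-complete for labeled Petri nets, whereas for uniquely labeled automata with unit clearances it is solvable in polynomial time. We ask how much concurrency this tractability survives. We consider uniquely labeled, sound, free-choice workflow nets that never hold more than $k$ tokens, in which the final place is the only secret and requires one protected event. The problem is NP-complete already for $k=2$. We give a polynomial-time $k$-approximation based on a linear program, and we show that the integrality gap of the program is exactly $k$. Using the recently announced Unique Games Theorem, we prove that approximation within $k-\varepsilon$ is NP-hard for every $k\ge2$ and $\varepsilon>0$. Thus, in this class, the best achievable ratio equals the number of tokens. Without soundness, or without free choice, two tokens exclude every constant ratio unless $\mathrm{P}=\mathrm{NP}$.
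\end{abstract}

\section{Introduction}
Security checks are expensive, and a designer wants to install no more of them than is needed to guard the sensitive parts of a system. The \emph{Secret Protection Problem} (SPP) of Matsui and Cai~\cite{MatsuiC19} formalizes this task. It asks for a cheapest set of events whose protection forces a user to pass enough checks before reaching a secret.

For automata with unique labels and unit clearances, Ma and Cai~\cite{MaC22} solved the problem in polynomial time. If a single check is required, an optimal policy is a minimum cut. Masopust and Ve\v{c}e\v{r}a~\cite{MV2025} proved strong NP-hardness when labels may repeat.

Haar, Masopust, and Ve\v{c}e\v{r}a~\cite{HMV2025} moved the problem to labeled Petri nets, where tokens represent concurrent sessions of a user. They proved that it is \textsc{ExpSpace}-complete even with unique labels, and they asked for tractable fragments. Their lower bound comes from coverability and uses one protectable event, so the difficulty lies in verifying a policy rather than in choosing one. This leaves open whether the minimum-cut solution extends to nets whose behavior is easy to analyze.

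In this paper, we study this question for sound free-choice workflow nets, a standard model of business processes for which many analysis problems are polynomial~\cite{Aalst97,DE95,EHS17}. We also bound the \emph{width} of the net, that is, the number of tokens in a reachable marking. Width is the concurrency threshold of~\cite{MEV18} with all places counted, and it is often small: the median threshold of the 642 industrial nets examined there is three.

Suppose that labels are unique and that the final place is the only secret, requiring one check. For sound free-choice workflow nets of width at most $k$, where $k\ge2$, we prove the following.
\begin{enumerate}
\item The decision version of SPP is NP-complete (Theorem~\ref{thm:np}).
\item An optimal policy costs at most $k$ times as much as an optimal fractional policy, and the factor $k$ is best possible. A $k$-approximation is computable in polynomial time (Theorems~\ref{thm:upper} and~\ref{thm:gap}).
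\item Approximation within $k-\varepsilon$ is NP-hard, even for acyclic nets with unit costs (Theorem~\ref{thm:main}).
\end{enumerate}
The third item is our main result. It relies on the Unique Games Theorem, conjectured by Khot~\cite{Khot02} and proved in the preprint~\cite{UGT}. Without that preprint, it holds under Khot's conjecture. The first two items use neither.

The closest known threshold is that of vertex cover in $d$-uniform $d$-partite hypergraphs. There, Lov\'asz's ratio $d/2$ is matched by the integrality gap of Aharoni, Holzman, and Krivelevich~\cite{AHK96} and by the hardness results of Guruswami, Sachdeva, and Saket~\cite{GSS15}. One fork and one join encode this problem with $d=k+1$, which yields only the factor $(k+1)/2$. To reach $k$, we arrange many levels of forks so that a policy that lets the user reach some level must pay at every later level. The analysis uses biased long codes with the theorems of Russo and Friedgut, a combination due to Dinur and Safra~\cite{DS05} and applied to unique games by Khot and Regev~\cite{KR08}. Lee~\cite{Lee17} obtained a threshold of the same form for a different problem, directed multicut with $k$ terminal pairs.

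Finally, we show that no constant ratio is achievable, unless $\mathrm{P}=\mathrm{NP}$, once we drop soundness, free choice, unique labeling, or the bound on the width.

\section{Preliminaries}
For a positive integer $R$, let $[R]=\{1,\dots,R\}$. For a real function $f$ and a finite set $S$, we write $f(S)=\sum_{s\in S}f(s)$. A family of sets is \emph{down-closed} if it contains all subsets of its members.

\subsection{Workflow nets}
All Petri nets in this paper have arcs of weight one. We denote the places by $P$, the transitions by $T$, and the predecessors and successors of a node $z$ by $\pre z$ and $\post z$. A transition $t$ is enabled if all places of $\pre t$ are marked. Firing it takes a token from each place of $\pre t$ and adds one to each place of $\post t$. The marking with a single token, located in $p$, is denoted by $M_p$.

A \emph{workflow net} has distinct places $i$ and $o$ with $\pre i=\post o=\emptyset$ such that every node lies on a path from $i$ to $o$. Its initial marking is $M_i$. A \emph{run} is a firing sequence from $M_i$, and it is \emph{complete} if it ends in $M_o$. The net is \emph{sound} if $M_o$ is reachable from every reachable marking, $M_o$ is the only reachable marking that marks $o$, and every transition occurs in some run. The net is \emph{free-choice} if any two transitions have equal or disjoint presets. Its \emph{width} is the supremum of $M(P)$ over all reachable markings $M$.

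\section{Secret Protection Problem}
In SPP~\cite{HMV2025}, transitions are labeled by events. Every event $a$ from a set $\Sigma_p$ of \emph{protectable} events has a clearance $\gamma(a)$ and a cost $c(a)\ge0$, which we take to be rational. Every place $p$ has a requirement $\ell(p)$. A \emph{policy} $\mathcal P\subseteq\Sigma_p$ is \emph{valid} if every run that marks $p$ collects clearance at least $\ell(p)$ from events of $\mathcal P$. The Parikh semantics counts all occurrences of an event, and the indicator semantics counts only the first.

Unless stated otherwise, every transition is its own label, so that $\Sigma_p\subseteq T$. Moreover, $\gamma\equiv1$, $\ell(o)=1$, and $\ell(p)=0$ for $p\ne o$. The two semantics then coincide. In a sound net, a policy is valid if and only if it meets every complete run.

\begin{definition}[$k$-Workflow-SPP]
Given a sound free-choice workflow net of width at most $k$, a set $\Sigma_p\subseteq T$, and a cost function $c$, find a valid policy $\mathcal P$ minimizing $c(\mathcal P)$. The budget-constrained version, \emph{BC-$k$-Workflow-SPP}, asks whether there is a valid policy whose cost is at most a given budget.
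\end{definition}

In the optimization version, we assume that a valid policy exists, and we denote the optimal cost by $\opt$.

For $x\colon T\to\mathbb R_{\ge0}$ and a run $\sigma$, let $x(\sigma)$ be the sum of $x$ over all occurrences of transitions in $\sigma$. We call $x$ a \emph{fractional policy} if it vanishes outside $\Sigma_p$ and $x(\sigma)\ge1$ for every complete run $\sigma$. Its cost is $c\cdot x=\sum_{t\in\Sigma_p}c(t)x(t)$, and the least such cost is denoted by $\opt^*$. Clearly, $\opt^*\le\opt$. By duality, $\opt^*$ is the value of a maximum fractional packing of complete runs under the capacities $c$. The ratio $\opt/\opt^*$ therefore measures the failure of the max-flow min-cut theorem.

\section{Approximating Workflow-SPP}
In this section, we prove the upper bound. Of the properties of sound workflow nets, the two lemmata below use only that $M_o$ is reachable from every reachable marking, that $\post o=\emptyset$, and that transitions have nonempty presets and postsets.

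A \emph{flow} is a function $f\colon T\to\mathbb R_{\ge0}$ satisfying
\[
M_i(p)+f(\pre p)=M_o(p)+f(\post p)\quad\text{for all }p\in P.
\]
The occurrence counts of a complete run form a flow. We first prove a converse, which is a variant of known facts on free-choice nets~\cite{DE95,EHS17}.

\begin{lemma}\label{lem:flow}
For every flow $f$ of a sound free-choice workflow net, there is a random complete run in which each transition $t$ occurs at most $f(t)$ times in expectation. Every run that uses only transitions with $f(t)>0$ is a prefix of this random run with positive probability.
\end{lemma}
\begin{proof}
Start in $M_i$. As long as the marking is not $M_o$, some transition is enabled. Choose uniformly one of the presets of enabled transitions, and let $p$ be a place in it. By free choice, all transitions of $\post p$ have this preset. Fire $t\in\post p$ with probability $f(t)/f(\post p)$. The denominator is positive by the flow equation, because $p=i$ or $p$ received its token from a transition with positive flow.

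Let $g_n(t)$ be the expected number of firings of $t$ in the first $n$ steps. We show $g_n\le f$ by induction, starting from $g_0=0$. If $f(t)=0$, then $t$ never fires. Otherwise, let $p\in\pre t$. Tokens are produced before they are consumed, and so
\[
g_{n+1}(\post p)\le M_i(p)+g_n(\pre p)\le f(\post p).
\]
Hence $g_{n+1}(t)=g_{n+1}(\post p)f(t)/f(\post p)\le f(t)$.

The expected number of steps is thus finite, and the process reaches $M_o$ almost surely. The last claim holds because every enabled transition with positive flow is fired next with positive probability.
\end{proof}

Consequently, for every $x\ge0$, the minimum of $x(\sigma)$ over complete runs equals the minimum of $x\cdot f$ over flows. In particular, validity of a policy is decidable in polynomial time. By linear programming duality, this minimum is at least one if and only if there is $y\colon P\to\mathbb R$ with
\begin{equation}\label{eq:lp}
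y(i)-y(o)\ge1,\qquad y(\pre t)-y(\post t)\le x(t)\quad(t\in T).
\end{equation}
We can therefore compute an optimal fractional policy in polynomial time by minimizing $c\cdot x$ subject to~\eqref{eq:lp}, $x\ge0$, and $x=0$ outside $\Sigma_p$.

We now round it. Intuitively, the weight of a run is at most $k$ times the weight of its critical path, and we cut the net at a random critical-path distance from $o$.

\begin{lemma}\label{lem:round}
Given a rational fractional policy $x$ of a sound free-choice workflow net of width at most $k$, we can compute in polynomial time a policy that meets every complete run and costs at most $k\,(c\cdot x)$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} We define distances $\varphi$ by Knuth's generalization of Dijkstra's algorithm~\cite{Knuth77}. Initially, only $o$ is \emph{settled}, with $\varphi(o)=0$. Unsettled places have value $\infty$. Write $\phout(t)=\max_{q\in\post t}\varphi(q)$. While there is a transition with a settled postset and an unsettled preset, \emph{select} one minimizing $x(t)+\phout(t)$, and settle all places of $\pre t$ with this value.

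By free choice, the places of a preset $\pre t$ are settled together. We denote their common value by $\phin(t)$. Values are assigned in nondecreasing order, because a new candidate has an output place that has just been settled. At the end,
\begin{equation}\label{eq:phi}
\phin(t)\le x(t)+\phout(t)\quad\text{for all }t\in T,
\end{equation}
with equality for selected transitions. Indeed, if $\phout(t)<\infty$, then $\pre t$ is settled at some moment. Either $t$ is a candidate at that moment, or a place of $\post t$ is settled no earlier than $\pre t$. Both cases give~\eqref{eq:phi}. Applying~\eqref{eq:phi} backwards along a complete run shows that $\varphi(i)<\infty$.

\textbf{Step 2.} For $0<\theta\le\varphi(i)$, let
\[
\mathcal P_\theta=\{t\in T\mid \phout(t)<\theta\le\phin(t)\}.
\]
By~\eqref{eq:phi}, every $t\in\mathcal P_\theta$ has $x(t)>0$ and is protectable. The marking $M_i$ has a token in a place of value at least $\theta$. Transitions outside $\mathcal P_\theta$ preserve this property, and $M_o$ does not have it. Hence $\mathcal P_\theta$ meets every complete run.

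\textbf{Step 3.} We show that $\varphi(i)\ge1/k$. From $M_i$, fire selected transitions as long as possible. Each firing replaces tokens by tokens in places settled earlier, so we obtain a finite run $\sigma$ that marks only settled places. Every settled preset is the preset of a selected transition. Thus no transition is enabled after $\sigma$, and $\sigma$ is complete.

Fix $\theta$, and delete from $\sigma$ all transitions with $\phin(t)<\theta$. The deleted transitions touch no place of value at least $\theta$, while the remaining ones consume only from such places. The result is therefore a run. In it, each occurrence of a transition of $\mathcal P_\theta$ produces a token that is never consumed. Hence $\sigma$ contains at most $k$ such occurrences. Every $t$ in $\sigma$ satisfies $\phin(t)\le\varphi(i)$ and belongs to $\mathcal P_\theta$ for an interval of values $\theta$ of length $x(t)$. Integrating over $\theta$ gives $1\le x(\sigma)\le k\varphi(i)$.

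Finally, for uniform $\theta\in(0,\varphi(i)]$, inequality~\eqref{eq:phi} gives $\Pr[t\in\mathcal P_\theta]\le x(t)/\varphi(i)\le kx(t)$. So some $\mathcal P_\theta$ costs at most $k\,(c\cdot x)$. To find it, it suffices to try the values of $\varphi$ in $(0,\varphi(i)]$.
\end{proof}

Rounding an optimal fractional policy gives the upper bound.
\begin{theorem}\label{thm:upper}
For every $k\ge1$, every instance of $k$-Workflow-SPP satisfies $\opt\le k\cdot\opt^*$. A valid policy of cost at most $k\cdot\opt^*$ is computable in polynomial time. \hfill\QED
\end{theorem}

\section{Hardness of Workflow-SPP}
For $k=1$, Theorem~\ref{thm:upper} gives an optimal policy. We first show that a second token makes exact optimization hard.

\begin{theorem}\label{thm:np}
For every $k\ge2$, BC-$k$-Workflow-SPP is NP-complete, even for acyclic nets with unit costs.
\end{theorem}
\begin{proof}
The problem is in NP because validity is decidable in polynomial time. For hardness, consider a $(k+1)$-uniform hypergraph without isolated vertices, with parts $V_0,\dots,V_k$, such that each edge has one vertex in each part. Minimum vertex cover is NP-hard for such hypergraphs; see~\cite{GSS15}.

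Take places $i$, $o$, $q_1,\dots,q_k$, and $p_v$ for every vertex $v$. For every $v$, add a protectable transition $t_v$ of cost one. It leads from $i$ to $p_v$ if $v\in V_0$, and from $p_v$ to $q_j$ if $v\in V_j$ with $j\ge1$. For every edge $(v_0,\dots,v_k)$, add an unprotectable transition from $p_{v_0}$ to $p_{v_1},\dots,p_{v_k}$. Finally, add an unprotectable transition from $q_1,\dots,q_k$ to $o$.

The net is acyclic, sound, free-choice, and of width $k$. The sets of protectable transitions of its complete runs correspond exactly to the edges. Hence valid policies correspond to vertex covers.
\end{proof}

\subsection{Unique games and biased measures}
We recall two tools for the tight bound. A \emph{unique game} $G$ consists of a bipartite multigraph with parts $V$ and $U$, edge set $E$, and no isolated vertices, together with a permutation $\pi_e$ of a set $[R]$ of \emph{colors} for every edge. A coloring $h\colon V\cup U\to[R]$ satisfies the edge $e=(v,u)$ if $\pi_e(h(v))=h(u)$. The largest fraction of edges satisfied by a coloring is denoted by $\val(G)$. The \emph{Unique Games Theorem}~\cite[Theorem~1.1]{UGT} states that, for every $\zeta\in(0,1/2)$, there is $R$ such that it is NP-hard to distinguish $\val(G)\ge1-\zeta$ from $\val(G)\le\zeta$ for games with $R$ colors.

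A random set $X\subseteq[R]$ is \emph{$q$-biased} if it contains each color independently with probability $q$. We write $\Pr_q$ for its distribution. The \emph{total influence} of a family $A\subseteq2^{[R]}$ is the expected number of colors whose addition to or removal from $X$ changes the membership of $X$ in $A$. For down-closed $A$, it equals $-\frac{d}{dq}\Pr_q[A]$ by the Margulis--Russo formula~\cite{Russo82}. \emph{Friedgut's theorem}~\cite{Friedgut98}, in the biased form used in~\cite{DS05}, states the following. For all $q_0,\xi,b>0$, there is $K$, independent of $R$, such that if $q\in[q_0,1-q_0]$ and $A$ has total influence at most $b$, then $\Pr_q[A\triangle A^*]\le\xi$ for a family $A^*$ whose membership depends only on $X\cap J$, for some set $J$ with $|J|\le K$.

For a fixed positive integer $N$, we abbreviate $\Pr_{s/N}$ by $\mu_s$.

\begin{lemma}\label{lem:core}
For all $N$ and $\alpha\in(0,1)$, there is an integer $K(N,\alpha)\ge1$ with the following property. If $s\in[N]$ and a down-closed family $A\subseteq2^{[R]}$ satisfies $\mu_s(A)\ge\alpha$, then there is a set $J$ of at most $K(N,\alpha)$ colors such that
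\[
\Pr_{X\sim\mu_{s-1}}[X\setminus J\notin A]\le\alpha .
\]
\end{lemma}
\begin{proof}
By the mean value theorem, $A$ has total influence at most $3N$ for some $q$ in the middle third of $[(s-1)/N,s/N]$. Apply Friedgut's theorem with $q_0=1/(3N)$ and $\xi=\alpha^2/2$. Then $\Pr_q[A^*]\ge\alpha/2$, and so $\Pr_q[X\notin A\mid X\in A^*]\le\alpha$. The event $X\in A^*$ is a disjoint union of events $X\cap J=Y$. Hence $\Pr_q[(X\setminus J)\cup Y\notin A]\le\alpha$ for some $Y\subseteq J$. Since $A$ is down-closed, this probability does not increase when we replace $Y$ by $\emptyset$ and $q$ by $(s-1)/N$.
\end{proof}

\subsection{The construction}
Fix $k\ge2$ and an integer $r\ge2k+6$. Define, in this order,
\begin{gather*}
\delta=1/r,\quad n=r^2,\quad N=kn,\quad K_1=K(N,\delta),\\
\eta=N^{-kK_1}/4,\quad \alpha=\eta\delta^2/(4N),\quad K_2=K(N,\alpha),\\
\Lambda=N^{K_2},\quad B=2\Lambda/(\alpha\delta),
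\end{gather*}
and choose $\zeta\in(0,1/2)$ such that
\[
K_2\sqrt{\Lambda\zeta}\le\alpha\quad\text{and}\quad 2NB\zeta\le\delta/k.
\]
None of these constants depends on $R$.

Let $G$ be a unique game, and let $\nu(v)$ be the fraction of edges incident with $v\in V$. We construct a net $\mathcal N_G$. Intuitively, a token at a vertex carries a set $X$ of colors, and it reaches the secret when $X=[R]$. To enlarge its set, it must fork into $k$ tokens, each of which passes one check.

Besides $i$ and $o$, the net has the \emph{main places}
\[
p(s,v,X),\qquad p'(s,u,X),\qquad p''(s,v,X)
\]
for all \emph{levels} $s\in\{r,\dots,N-1\}$, $v\in V$, $u\in U$, and $X\subseteq[R]$. We also use $p(N,v,[R])$ as a name for $o$. A \emph{target} is a triple $\tau=(s,v,X)$ with $r<s\le N$, $v\in V$, and $X\subseteq[R]$, where $X=[R]$ if $s=N$. For every target $\tau$, \emph{branch} $j\in[k]$, and $I\subseteq[R]$, there are places $a(\tau,j,I)$ and $b(\tau,j)$. The transitions are as follows.
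\begin{enumerate}
\item An \emph{entry} leads from $i$ to $p(r,v,X)$. It is protectable, with cost $\nu(v)\mu_r(X)$.

\item An unprotectable \emph{shrink} leads from a main place to any place obtained by replacing its set with a proper subset.

\item For every level $s<N$, edge $e=(v,u)$, and set $X$, a \emph{forward move} leads from $p(s,v,X)$ to $p'(s,u,\pi_e(X))$, and a \emph{backward move} leads from $p'(s,u,\pi_e(X))$ to $p''(s,v,X)$. They are protectable, with costs $B\mu_s(X)/|E|$ and $B\mu_{s-1}(X)/|E|$, respectively.

\item An unprotectable \emph{fork} leads from $p''(w,v,Y)$ to $a(\tau,1,I_1),\dots,a(\tau,k,I_k)$ whenever $\tau=(s,v,X)$ is a target with $s>w$ and
\[
X\subseteq Y\cup I_1\cup\dots\cup I_k .
\]

\item The \emph{check} $(\tau,j,I)$ leads from $a(\tau,j,I)$ to $b(\tau,j)$. It is unprotectable if $I=\emptyset$. Otherwise, for $\tau=(s,v,X)$, it is protectable with cost $\nu(v)\,m_s\,\mu_s(X)\,\rho(I)$, where
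\[
\rho(I)=\frac1N\sum_{z=1}^{n}\mu_z(I),\qquad
m_s=\begin{cases}1/s&\text{if }s<N,\\ 1&\text{if }s=N.\end{cases}
\]

\item For every target $\tau$, an unprotectable \emph{join} leads from $b(\tau,1),\dots,b(\tau,k)$ to $p(\tau)$.
\end{enumerate}

The net is acyclic: forks increase the level, moves lead from $p$ to $p'$ to $p''$, and shrinks decrease the set. It is free-choice, since only joins have several input places, and these places have no other successors. A reachable marking consists either of one token in $i$, $o$, or a main place, or of one token in each branch of a single target. Hence the width is $k$.

Every fork can be followed by its checks and its join. From every main place, a token can move to some $p''(w,v,Y)$ and then fork to the target $(N,v,[R])$ with $I_1=\dots=I_k=[R]$. All main places of level $r$ can be marked, and from $p''(r,v,[R])$ there is a fork to every target at $v$ with any sets $I_1,\dots,I_k$. Thus every transition occurs in some run, and $\mathcal N_G$ is a sound workflow net.

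\begin{lemma}\label{lem:yes}
If $\val(G)\ge1-\zeta$, then $\mathcal N_G$ has a valid policy of cost at most $(1+3\delta)/k$.
\end{lemma}
\begin{proof}
Let $h$ be an optimal coloring. Protect the entries to $p(r,v,X)$ with $h(v)\in X$, the checks $((s,v,X),j,I)$ with $h(v)\in X\cap I$, and all moves of unsatisfied edges.

In a run without protected transitions, the set of a marked place $p$, $p'$, or $p''$ never contains the color of its vertex. This holds after an unprotected entry, and it is preserved by shrinks and by moves of satisfied edges. Consider a fork from $p''(w,v,Y)$ to a target $(s,v,X)$ with $h(v)\in X\setminus Y$. Then $h(v)\in I_j$ for some $j$, and the join cannot fire before the protected check of branch $j$. Since $o=p(N,v,[R])$, the policy is valid.

The protected entries cost $r/N=\delta/k$, and the protected moves cost at most $2NB\zeta\le\delta/k$. The protected checks cost
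\[
\Bigl(\sum_{s=r+1}^{N}m_s\frac sN\Bigr)\cdot\frac kN\sum_{z=1}^n\frac zN
\le2\cdot\frac{1+1/n}{2k}\le\frac{1+\delta}{k}.
\]
Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:no}
If $\val(G)\le\zeta$, then every valid policy of $\mathcal N_G$ costs at least $1-(k+6)\delta$.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be valid. We may assume that $c(\mathcal P)\le1$. Let $A(s,v)$, $A'(s,u)$, and $A''(s,v)$ be the families of sets $X$ for which $p(s,v,X)$, $p'(s,u,X)$, and $p''(s,v,X)$, respectively, can be marked by a run avoiding $\mathcal P$. The shrinks make these families down-closed. We put $A(N,v)=\emptyset$, as no such run marks $o$.

We call $v$ \emph{active at $s$} if $\mu_s(A(s,v))\ge\delta$. We call $v$ \emph{good} if
\begin{equation}\label{eq:good}
\mu_{s-1}(A''(s,v))\ge1-\eta\delta
\end{equation}
for every level $s$ at which it is active. We show that most vertices are good and that every good vertex is expensive.

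\textbf{Step 1: the good vertices have $\nu$-measure at least $1-\delta$.}
Fix a level $s<N$. Call $u\in U$ \emph{rich} if $\mu_s(A'(s,u))\ge\alpha$. For rich $u$, let $J_u$ be the set of at most $K_2$ colors that Lemma~\ref{lem:core} provides for $A'(s,u)$. For other $u$, let $J_u=\emptyset$. For $e=(v,u)$, put $J_e=\pi_e^{-1}(J_u)$.

Choose $v\sim\nu$, two independent uniform edges $e,e'$ at $v$, and an independent set $X\sim\mu_{s-1}$. Then $e$ is uniform in $E$. We claim that
\begin{equation}\label{eq:meet}
\Pr[J_e\cap J_{e'}\ne\emptyset]\le K_2^2\zeta .
\end{equation}
Indeed, color each $u$ by a uniform element of $J_u$. Independently, let each $v$ choose an edge $e'$ at $v$ and a uniform element of $J_{e'}$. An empty set yields an arbitrary color. If $J_e$ meets $J_{e'}$, then $e$ is satisfied with probability at least $K_2^{-2}$. Since $\val(G)\le\zeta$, this proves~\eqref{eq:meet}.

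Define
\[
Z_e(X)=\frac{\mathbf 1[X\cap J_e=\emptyset]}{(1-(s-1)/N)^{|J_e|}},
\]
and let $Z_v$ be the average of $Z_e$ over the edges at $v$. We have $\Ex_XZ_e=1$ and $0\le Z_e\le\Lambda$. The covariance of $Z_e$ and $Z_{e'}$ is zero if $J_e\cap J_{e'}=\emptyset$, and it is at most $\Lambda$ otherwise. By~\eqref{eq:meet} and the Cauchy--Schwarz inequality,
\[
\Ex_{v,X}|Z_v-1|\le K_2\sqrt{\Lambda\zeta}\le\alpha .
\]
Let $F$ be the event that $v$ is active at $s$ and $X\notin A''(s,v)$. It depends only on $v$ and $X$, and so
\[
\Pr[F]\le\alpha+\Ex[Z_v\mathbf 1_F]=\alpha+\Ex[Z_e\mathbf 1_F].
\]
Write $e=(v,u)$. If $F$ occurs, then one of the following three events occurs. Each contributes at most $\alpha$ to the last expectation.
\begin{itemize}
\item \emph{The vertex $v$ is active at $s$, and $u$ is not rich.} The forward move of $e$ at level $s$ is protected for every set in $A(s,v)$ whose image is not in $A'(s,u)$. These moves cost at least $B(\delta-\alpha)/|E|\ge B\delta/(2|E|)$. Hence the fraction of such edges is at most $2/(B\delta)\le\alpha$, and $\Ex_XZ_e=1$ for each of them.

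\item \emph{The vertex $u$ is rich, and $\pi_e(X)\notin A'(s,u)$.} Weighting by $Z_e$ is the same as conditioning on $\pi_e(X)\cap J_u=\emptyset$. The conditional probability is at most $\alpha$ by the choice of $J_u$.

\item \emph{The backward move for $s$, $e$, and $X$ is protected.} This has probability at most $1/B$, and so it contributes at most $\Lambda/B\le\alpha$.
\end{itemize}
Thus $\Pr[F]\le4\alpha$. By Markov's inequality, the vertices that are active at $s$ and violate~\eqref{eq:good} have measure at most $4\alpha/(\eta\delta)=\delta/N$. A union bound over the levels completes the step.

\textbf{Step 2: the cost of blocking one target.}
Let $v$ be good and active at some level, and let $w$ be the largest such level. Then $r\le w<N$. Fix $s$ with $w<s\le N$, and put $\beta=(w-1)/s\ge1/N$. Call a target $(s,v,X)$ \emph{critical} if $X\notin A(s,v)$ and, for a $\beta$-biased set $Y$,
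\[
\Pr[X\cap Y\notin A''(w,v)]\le\eta .
\]
If $X\sim\mu_s$ is independent of $Y$, then $X\cap Y\sim\mu_{w-1}$. By~\eqref{eq:good} and Markov's inequality, the displayed condition fails with probability at most $\delta$. Since $v$ is not active at $s$, the target is critical with probability at least $1-2\delta$.

Fix a critical target $\tau=(s,v,X)$. Let $O_j$ be the down-closure of the family of sets $I$ whose check $(\tau,j,I)$ is not protected. Let $z_j$ be the largest $z\in\{0,\dots,n\}$ with $\mu_z(O_j)\ge\delta$. It exists because $\emptyset\in O_j$. We claim that
\begin{equation}\label{eq:block}
\beta+\sum_{j=1}^k\frac{z_j-1}{N}<1 .
\end{equation}

Suppose not, and put $\beta_j=\max(z_j-1,0)/N$. Cover a circle of circumference one by arcs of lengths $\beta,\beta_1,\dots,\beta_k$, and place every color at an independent uniform point of the circle. The arcs define sets $Y,Y_1,\dots,Y_k$ with biases $\beta,\beta_1,\dots,\beta_k$ whose union is $[R]$.

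By Lemma~\ref{lem:core}, there are sets $J_j$ of at most $K_1$ colors with $\Pr[Y_j\setminus J_j\notin O_j]\le\delta$. If $z_j=0$, we take $J_j=\emptyset$. Let $J=\bigcup_jJ_j$. The set $Y\cup J$ is distributed as $Y$ conditioned on $J\subseteq Y$. Therefore,
\[
\Pr[X\cap(Y\cup J)\notin A''(w,v)]\le\eta\beta^{-|J|}\le\eta N^{kK_1}=\tfrac14 .
\]
Since $k\delta+1/4<1$, there is an outcome in which $Y'=X\cap(Y\cup J)$ belongs to $A''(w,v)$ and every $Y_j\setminus J_j$ is contained in a set $I_j$ with an unprotected check. Then $X\subseteq Y'\cup I_1\cup\dots\cup I_k$. The corresponding fork, checks, and join mark $p(\tau)$ without a protected transition. This contradicts $X\notin A(s,v)$ if $s<N$, and the validity of $\mathcal P$ if $s=N$. Hence~\eqref{eq:block} holds.

Every check $(\tau,j,I)$ with $I\notin O_j$ is protected. By the choice of $z_j$, by~\eqref{eq:block}, and by $kn=N\ge s$,
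\begin{align*}
\sum_{j=1}^k\sum_{I\notin O_j}\rho(I)
&\ge(1-\delta)\sum_{j=1}^k\frac{n-z_j}{N}\\
&\ge(1-\delta)\Bigl(\beta-\frac kN\Bigr)
\ge(1-\delta)\frac{w-1-k}{s}.
\end{align*}

\textbf{Step 3: summing over the levels.}
Since $1/s^2\ge1/s-1/(s+1)$, we have
\[
\sum_{s=w+1}^N\frac{m_s}{s}=\sum_{s=w+1}^{N-1}\frac1{s^2}+\frac1N\ge\frac1{w+1}.
\]
By Step~2, the protected checks of the targets at $v$ thus cost at least
\[
\nu(v)(1-2\delta)(1-\delta)\frac{w-1-k}{w+1}\ge\nu(v)\bigl(1-(k+5)\delta\bigr),
\]
where we used $w\ge r=1/\delta$. If a good vertex $v$ is active at no level, then $\mu_r(A(r,v))<\delta$, and its protected entries cost at least $\nu(v)(1-\delta)$. Summing over the good vertices gives
\[
c(\mathcal P)\ge(1-\delta)\bigl(1-(k+5)\delta\bigr)\ge1-(k+6)\delta,
\]
as claimed.
\end{proof}

\subsection{Tightness of the factor $k$}
We can now prove the main result. Its proof is the only place where the Unique Games Theorem is used.

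\begin{theorem}\label{thm:main}
Given the Unique Games Theorem, for every $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $k$-Workflow-SPP within $k-\varepsilon$. This holds even for acyclic nets with unit costs.
\end{theorem}
\begin{proof}
Choose $r$ so large that
\[
k\cdot\frac{1-(k+6)\delta}{1+3\delta}>k-\varepsilon .
\]
This fixes $\zeta$, and the Unique Games Theorem then fixes $R$. As $R$ and $N$ are constants, $\mathcal N_G$ is computable in polynomial time. By Lemmata~\ref{lem:yes} and~\ref{lem:no}, a $(k-\varepsilon)$-approximation distinguishes $\val(G)\ge1-\zeta$ from $\val(G)\le\zeta$.

After multiplication by $|E|$ and by a suitable constant, all costs are positive integers of size $O(|E|)$. Replace each protectable transition of cost $d$ by $d$ parallel copies of cost one. This preserves acyclicity, soundness, free choice, and width. It also preserves the optimum, because protecting only some of the copies has no effect on validity.
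\end{proof}

The same construction gives an explicit family of examples, with no complexity assumption.

\begin{theorem}\label{thm:gap}
For every $k\ge2$, the supremum of $\opt/\opt^*$ over the instances of $k$-Workflow-SPP with $\opt^*>0$ is $k$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $R\ge1/\zeta$. Let $G$ have two vertices joined by $R$ edges, one for each cyclic shift of $[R]$. Then $\val(G)=1/R$, and Lemma~\ref{lem:no} gives $\opt\ge1-(k+6)\delta$.

Assign the weight $|X|/R$ to the entry to $p(r,v,X)$, the weight $|X\cap I|/R$ to the check $((s,v,X),j,I)$, and zero to all other transitions. Moves and shrinks do not increase the size of the carried set, and every fork satisfies $|X|\le|Y|+\sum_j|X\cap I_j|$. Hence every complete run has weight at least one. The computation for entries and checks in Lemma~\ref{lem:yes} shows that this fractional policy costs at most $(1+2\delta)/k$. The ratio tends to $k$ as $r\to\infty$.
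\end{proof}

\section{Discussion and Conclusion}
We now show that each structural assumption of Theorem~\ref{thm:upper} is needed for a constant ratio.

\begin{theorem}\label{thm:drop}
Let $o$ be the only secret, with requirement one. Approximating SPP within any constant is NP-hard for each of the following classes of acyclic workflow nets:
\begin{enumerate}
\item uniquely labeled sound nets of width two;
\item uniquely labeled free-choice nets of width two;
\item sound free-choice nets of width one in which labels may repeat;
\item uniquely labeled sound free-choice nets of arbitrary width.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first three classes, we reduce from minimum hitting set, which is NP-hard to approximate within any constant~\cite{DS14}. We assume that the sets are nonempty and cover the universe, and we order the universe linearly.

1) For every element $e$, take places $a_e,b_e$ and a transition $t_e$ of cost one from $a_e$ to $b_e$. These are the only protectable transitions. For every set $S=\{e_1<\dots<e_d\}$, add places $q(S,e_j)$ and the following transitions: one from $i$ to $q(S,e_1),a_{e_1}$; for each $j<d$, one from $q(S,e_j),b_{e_j}$ to $q(S,e_{j+1}),a_{e_{j+1}}$; and one from $q(S,e_d),b_{e_d}$ to $o$. The net is acyclic, sound, and of width two. A complete run chooses a set $S$ and fires $t_e$ exactly for $e\in S$. Thus valid policies correspond to hitting sets.

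2) In the transition consuming $q(S,e)$, replace the input place $b_e$ by a new place $b(S,e)$. Add an unprotectable transition from $b_e$ to $b(S,e)$. The net becomes free-choice. A wrong choice at $b_e$ leads to a deadlock, so the valid policies do not change.

3) For every set, take a path from $i$ to $o$ labeled by its elements, as in the reduction of~\cite{MV2025}.

4) Vertex cover in $d$-uniform $d$-partite hypergraphs is NP-hard to approximate within $d/2-1$ for every large fixed $d$~\cite{GSS15}. The reduction of Theorem~\ref{thm:np} preserves costs, and $d$ may be chosen arbitrarily large.
\end{proof}

The algorithm extends to larger requirements at the final place by the augmentation method of Goemans et al.~\cite{GGPSTW94}. Let $H_L=1+1/2+\dots+1/L$.

\begin{theorem}\label{thm:levels}
If $k$-Workflow-SPP is modified by setting $\ell(o)=L\ge1$ under the Parikh semantics, then it has a polynomial-time $kH_L$-approximation.
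\end{theorem}
\begin{proof}
Let $\mathcal P^*$ be an optimal policy, and start with $\mathcal Q=\emptyset$. Let $j$ be the least number of occurrences of $\mathcal Q$ in a complete run. By Lemma~\ref{lem:flow}, $j$ is the minimum of $f(\mathcal Q)$ over all flows. If $j\ge L$, output $\mathcal Q$.

Otherwise, compute by linear programming a minimizing flow $f$ whose support contains the supports of all minimizing flows. Delete the transitions outside this support, and make those of $\mathcal Q$ unprotectable. The random run that Lemma~\ref{lem:flow} gives for $f$ almost surely stays in the support and has exactly $j$ occurrences of $\mathcal Q$. By the last claim of that lemma, $M_o$ is reachable from every reachable marking of the restricted net, and every complete run of that net has $j$ occurrences of $\mathcal Q$. Conversely, a complete run with $j$ occurrences gives a minimizing flow and survives the restriction.

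The weight $1/(L-j)$ on $\mathcal P^*\setminus\mathcal Q$ is a fractional policy of the restricted net. This net has all the properties used in Lemmata~\ref{lem:flow} and~\ref{lem:round}. We can thus compute a set of cost at most $k\,c(\mathcal P^*)/(L-j)$ that is disjoint from $\mathcal Q$ and meets all its complete runs. Add this set to $\mathcal Q$ and repeat. Each round increases both $j$ and $|\mathcal Q|$. Hence there are at most $|T|$ rounds, and the total cost is at most $kH_L\,c(\mathcal P^*)$.
\end{proof}

Our lower bounds apply to every fragment of SPP that contains $k$-Workflow-SPP. In particular, unless $\mathrm{P}=\mathrm{NP}$, a polynomially solvable fragment cannot contain all uniquely labeled, acyclic, sound free-choice workflow nets with two tokens. Our matching upper bound concerns a single final secret with requirement one. We do not know whether the factor $H_L$ in Theorem~\ref{thm:levels} can be removed, nor what ratio is achievable when inner places are secret.

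\begin{thebibliography}{99}
\bibitem{Aalst97}
W.~M.~P. van der Aalst, ``Verification of workflow nets,'' in \emph{Application and Theory of Petri Nets}, LNCS 1248, 1997, pp. 407--426.

\bibitem{AHK96}
R.~Aharoni, R.~Holzman, and M.~Krivelevich, ``On a theorem of Lov\'asz on covers in $r$-partite hypergraphs,'' \emph{Combinatorica}, vol.~16, pp. 149--174, 1996.

\bibitem{DE95}
J.~Desel and J.~Esparza, \emph{Free Choice Petri Nets}. Cambridge University Press, 1995.

\bibitem{DS05}
I.~Dinur and S.~Safra, ``On the hardness of approximating minimum vertex cover,'' \emph{Annals of Mathematics}, vol.~162, pp. 439--485, 2005.

\bibitem{DS14}
I.~Dinur and D.~Steurer, ``Analytical approach to parallel repetition,'' in \emph{STOC}, 2014, pp. 624--633.

\bibitem{EHS17}
J.~Esparza, P.~Hoffmann, and R.~Saha, ``Polynomial analysis algorithms for free choice probabilistic workflow nets,'' \emph{Performance Evaluation}, vol.~117, pp. 104--129, 2017.

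\bibitem{Friedgut98}
E.~Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' \emph{Combinatorica}, vol.~18, pp. 27--35, 1998.

\bibitem{GGPSTW94}
M.~X. Goemans, A.~V. Goldberg, S.~Plotkin, D.~B. Shmoys, \'E.~Tardos, and D.~P. Williamson, ``Improved approximation algorithms for network design problems,'' in \emph{SODA}, 1994, pp. 223--232.

\bibitem{GSS15}
V.~Guruswami, S.~Sachdeva, and R.~Saket, ``Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~29, pp. 36--58, 2015.

\bibitem{HMV2025}
S.~Haar, T.~Masopust, and J.~Ve\v{c}e\v{r}a, ``Secret protection in labeled Petri nets,'' arXiv:2511.06135, 2025.

\bibitem{Khot02}
S.~Khot, ``On the power of unique 2-prover 1-round games,'' in \emph{STOC}, 2002, pp. 767--775.

\bibitem{KR08}
S.~Khot and O.~Regev, ``Vertex cover might be hard to approximate to within $2-\varepsilon$,'' \emph{Journal of Computer and System Sciences}, vol.~74, pp. 335--349, 2008.

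\bibitem{Knuth77}
D.~E. Knuth, ``A generalization of Dijkstra's algorithm,'' \emph{Information Processing Letters}, vol.~6, pp. 1--5, 1977.

\bibitem{Lee17}
E.~Lee, ``Improved hardness for cut, interdiction, and firefighter problems,'' in \emph{ICALP}, 2017; arXiv:1607.05133.

\bibitem{MaC22}
Z.~Ma and K.~Cai, ``Optimal secret protections in discrete-event systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, pp. 2816--2828, 2022.

\bibitem{MV2025}
T.~Masopust and J.~Ve\v{c}e\v{r}a, ``On the secret protection problem in discrete-event systems,'' arXiv:2509.14372, 2025.

\bibitem{MatsuiC19}
S.~Matsui and K.~Cai, ``Secret securing with multiple protections and minimum costs,'' in \emph{IEEE Conference on Decision and Control}, 2019, pp. 7635--7640.

\bibitem{MEV18}
P.~J. Meyer, J.~Esparza, and H.~V\"olzer, ``Computing the concurrency threshold of sound free-choice workflow nets,'' in \emph{TACAS}, 2018; arXiv:1802.08064.

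\bibitem{UGT}
OpenAI, ``The Unique Games Theorem,'' preprint, September 23, 2026, github.com/openai/math.

\bibitem{Russo82}
L.~Russo, ``An approximate zero-one law,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, vol.~61, pp. 129--139, 1982.
\end{thebibliography}

\end{document}
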